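\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mt}[1]{\mathtt{#1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\non}{{\sim}}
\newcommand{\free}{\mt{free}}
\newcommand{\fail}{\mt{fail}}
\newcommand{\nf}{\mt{not}\ }
\newcommand{\dfn}{\mt{definitely}}
\newcommand{\dfs}{\mt{defeasibly}}
\newcommand{\spt}{\mt{supported}}
\newcommand{\ovr}{\mt{overruled}}
\newcommand{\dft}{\mt{defeated}}
\newcommand{\btn}{\mt{beaten}}
\newcommand{\Team}{\mathit{Team}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vf}{\mathbf{f}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Annotated Defeasible Logic by Tag Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annotated defeasible logic combines four defeasible logics in one meta-program.
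Governatori and Maher showed that the combination is conservative under Kunen's semantics:
a theory with no fail-expressions, and no proof tag other than $d$, has the same $d$-conclusions
as in the original logic for $d$.
After fixing a notational inconsistency in the meta-program, we prove this theorem by one short
induction, without program transformations.
The induction also gives the Fitting, partial stable, well-founded and regular versions.
A second induction proves their inclusion theorem for theories without fail-expressions.
Small examples refute the two remaining claims: conservativity under the L-stable semantics,
and inclusion in the presence of fail-expressions.

\medskip\noindent
\textbf{Keywords:} defeasible logic, annotated logics, meta-programs, conservative extension
\end{abstract}

\section{Introduction}

The outcome of a legal dispute can depend on the standard of proof.
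Suppose two equally credible witnesses disagree about whether a party signed a contract.
The case follows a standard pattern:
\[
\begin{array}{lrclcl}
r_1: & \Rightarrow \phantom{\neg}\mathit{Signed} & \qquad & r_3: & \mathit{Signed} & \Rightarrow \phantom{\neg}\mathit{Bound}\\
r_2: & \Rightarrow \neg\mathit{Signed} & & r_4: & & \Rightarrow \neg\mathit{Bound}
\end{array}
\]
A logic that blocks ambiguity discards $r_3$, whose premise is unproved, and concludes
$\neg\mathit{Bound}$. A logic that propagates ambiguity withholds that conclusion.
Annotated defeasible logic \cite{GM17} lets each premise carry a tag naming the logic in which
it is to be proved.

The basic theorem about this formalism, Theorem~1 of \cite{GM17}, says that the tags mean what
they should: in a theory with a single proof tag and no fail-expressions, the original logic
for that tag is recovered. The published proof sketch unfolds two logic programs in several
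rounds, deletes clauses, and compares the results.
It relies on theorems saying that these transformations preserve the semantics.

Our aim is to give a simpler proof, which compares the programs as they stand.
Erasing the tags turns each relevant clause of one program into a clause of the other, except for
three kinds of clause that merely copy a value. Copying takes one step.
So the annotated program reaches the same conclusions, in at most twice as many steps.
The argument treats all four tags, and positive and negative conclusions, together.
It uses nothing beyond monotonicity.

We also treat the other two theorems of \cite{GM17}. Neither is true in its stated generality.
The extension of conservativity to six semantics (Theorem~6 there) fails for the L-stable
semantics, and we prove it for the other five.
The inclusion theorem (Theorem~3 there) can fail when fail-expressions occur, and we prove it for
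all annotated theories without them.

Sections~\ref{sec:dl} and~\ref{sec:adl} give the definitions, including a convention on
unannotated literals that all our results assume.
Section~\ref{sec:prop} states the results for Kunen's semantics, and Section~\ref{sec:fail}
those for other semantics. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Defeasible Logics}\label{sec:dl}

A propositional \emph{defeasible theory} $D=(F,R,>)$ has a set $F$ of literals, a finite set $R$
of labelled rules, and an acyclic relation $>$ on labels.
A rule has a finite body and a literal as its head. It is strict ($\to$), defeasible
($\Rightarrow$) or a defeater ($\leadsto$), and we identify it with its label.
We write $\non q$ for the complement of $q$, $R[q]$ for the rules with head $q$, and $R_{sd}[q]$
for those among them that are not defeaters.

There are four \emph{proof tags}. The tags $\partial,\partial^*$ are (ambiguity) \emph{blocking},
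and $\delta,\delta^*$ are \emph{propagating}. The tags $\partial,\delta$ use \emph{team} defeat,
and $\partial^*,\delta^*$ use \emph{individual} defeat.
The logic for a tag $d$ is given by a logic program $\cM_d(D)$ \cite{MG99,ABGM00}, reproduced in
Appendix~\ref{app:meta}.

An interpretation of a ground program $P$ gives each atom a value $\vf$, $\vu$ or $\vt$.
The \emph{truth order} is $\vf<\vu<\vt$. In it, $\wedge$ is minimum, $\vee$ is maximum, and $\neg$
reverses the order. The \emph{information order} is given by $\vu\sqsubseteq\vf$ and
$\vu\sqsubseteq\vt$, and all three connectives are monotone for it.
Both orders extend pointwise to interpretations.
Let $T_P(J,I)(a)$ be the disjunction of the bodies of the clauses for $a$, with positive literals
evaluated in $J$ and negative literals in $I$.
Fitting's operator \cite{Fitting} is $\Phi_P(I)=T_P(I,I)$.
Its iterates $\Phi_P{\uparrow}n$ from the constant interpretation $\vu$ increase under $\sqsubseteq$.
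In Kunen's semantics \cite{Kunen}, $P\models_K a$ if some finite iterate makes $a$ true, and
$P\models_K\neg a$ if some finite iterate makes it false.

In our programs every atom heads finitely many clauses.
The limit of the finite iterates is therefore the least fixedpoint of $\Phi_P$.
Thus the Kunen and Fitting semantics are given by the same model, which we call the
\emph{Kunen model}.

\section{Annotated Defeasible Logic}\label{sec:adl}

An \emph{annotated literal} is $x\,q$, where $q$ is a literal and $x$ is a proof tag or $\free$.
A \emph{fail-expression} is $\fail\ L$, where $L$ is an annotated literal.
In an \emph{annotated theory}, the bodies of defeasible rules and defeaters consist of these two
kinds of expression. An \emph{annotation function} $\alpha$ chooses a tag for each literal
occurrence in such bodies of a theory $D$, producing $\alpha(D)$.

Here is the ground form of the program $\cM(D)$ for an annotated theory $D$, numbered as in
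\cite{GM17}. The variables $z,d$ range over proof tags, $r,s,t$ over labels, and $q$ over literals.
For a predicate $\mt{p}$, we write $\mt{p}[r]$ for the list of atoms obtained by applying $\mt{p}$
to each member of the body of $r$.
The program has a fact $\mt{sup}(r,s)$ whenever $r>s$, and the following clauses.
{\footnotesize
\[
\begin{array}{@{}lll@{}}
c1 & \dfn(q) & q\in F\\
c2 & \dfn(q)\gets\dfn[r] & r\in R[q]\text{ strict}\\[3pt]
c3 & \dfs_z(\free\ q)\gets\dfs_z(z\,q)\\
c4 & \dfs_z(\fail\ L)\gets\nf\dfs_z(L)\\
c5 & \dfs_z(d\,q)\gets\dfn(q)\\
c6 & \dfs_z(d\,q)\gets\nf\dfn(\non q),\ \dfs_d[r],\\
   & \hspace{9.5em}\nf\ovr_d(r,q) & r\in R_{sd}[q]\\[3pt]
c7 & \ovr_d(r,q)\gets\dfs_d[s],\ \nf\dft_d(r,s,\non q) & s\in R[\non q],\ d\text{ blocking}\\
c8 & \ovr_d(r,q)\gets\spt_d[s],\ \nf\dft_d(r,s,\non q) & s\in R[\non q],\ d\text{ propagating}\\
c9 & \dft_d(r,s,\non q)\gets\mt{sup}(t,s),\ \dfs_d[t] & t\in R_{sd}[q],\ d\text{ team}\\
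c10 & \dft_d(r,s,\non q)\gets\mt{sup}(r,s) & d\text{ individual}\\[3pt]
c11 & \spt_z(\free\ q)\gets\spt_z(z\,q)\\
c12 & \spt_z(\fail\ L)\gets\nf\spt_z(L)\\
c13 & \spt_z(d\,q)\gets\dfn(q)\\
c14 & \spt_z(d\,q)\gets\spt_d[r],\ \nf\btn_d(r,q) & r\in R_{sd}[q]\\
c15 & \btn_d(r,q)\gets\dfs_d[s],\ \mt{sup}(s,r) & s\in R[\non q]
\end{array}
\]
}%
In \cite{GM17} the side conditions are predicates, defined without negation or recursion.
They reach their final two-valued meaning within three steps of any iteration we use, so evaluating
them during grounding changes none of the semantics.

\paragraph{Convention.}
The notation of \cite{GM17} moves between $q$ and $d\,q$, and the heads of $c5$ and $c13$ are
printed there without a tag. Taken literally, this would leave $\dfs_d(d\,q)$ unprovable for a
fact $q$ with no rules. We adopt the evident intention.
Clauses $c5$ and $c13$ apply to tagged literals, as displayed above.
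An unannotated argument $q$ of $\dfs_z$ or $\spt_z$, such as a premise of a strict rule, stands for
$\free\ q$. Our counterexamples have no facts or strict rules, so these clauses play no part in them.

\section{Properties of Annotated Defeasible Theories}\label{sec:prop}

We begin with the main result, Theorem~1 of \cite{GM17}.

\begin{theorem}\label{thm:main}
Fix a proof tag $d$. Let $D$ be a defeasible theory without fail-expressions, and let $\alpha$ use
only the annotations $\free$ and $d$. For every literal $q$,
\begin{itemize}
\item $\cM(\alpha(D))\models_K\dfs_d(d\,q)$ iff $\cM_d(D)\models_K\dfs(q)$;
\item $\cM(\alpha(D))\models_K\neg\dfs_d(d\,q)$ iff $\cM_d(D)\models_K\neg\dfs(q)$.
\end{itemize}
When $d$ is $\delta$ or $\delta^*$, both equivalences also hold with $\spt$ in place of $\dfs$.
\end{theorem}

The proof uses a map $h$ that erases tags. If $I_n$ and $K_n$ are the Fitting iterates of the
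annotated and original programs, then $I_n\sqsubseteq K_n\circ h\sqsubseteq I_{2n}$ wherever $h$
is defined.

Next we compare the tags. In a given interpretation of $\cM(D)$, write $\Delta(q)$, $d(q)$ and
$\sigma_d(q)$ for the values of $\dfn(q)$, $\dfs_d(d\,q)$ and $\spt_d(d\,q)$.
For each such function $x$, let $+x(D)$ and $-x(D)$ be the sets of literals on which it is true and
false, respectively, in the Kunen model.

\begin{theorem}[Inclusion Theorem]\label{thm:incl}
Let $D$ be an annotated theory without fail-expressions. In the Kunen model of $\cM(D)$, pointwise,
\[
\Delta\le\delta^*\le\delta\le\partial\le\sigma_\partial\le\sigma_\delta\le\sigma_{\delta^*}
\qquad\text{and}\qquad
\delta^*\le\partial^*\le\sigma_{\partial^*}\le\sigma_{\delta^*}.
\]
\end{theorem}

The inequality $x\le y$ says exactly that $+x(D)\subseteq +y(D)$ and $-y(D)\subseteq -x(D)$.
Hence the first chain gives parts (a)--(d) of Theorem~3 of \cite{GM17}, and the second gives
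parts (e) and (f). The proof maintains a single invariant: the intervals $[d(q),\sigma_d(q)]$ are
nonempty and shrink along $\delta^*,\delta,\partial$ and along $\delta^*,\partial^*$.

The statement in \cite{GM17} allows fail-expressions, but the restriction cannot be dropped.

\begin{example}
Take the rules
\[
r_1:\ \Rightarrow p \qquad\quad r_2:\ \Rightarrow\neg p \qquad\quad
r_3:\ \fail\ \partial\,p\Rightarrow q
\]
with no priorities. Then $\partial(p)=\vf$ and $\sigma_\partial(p)=\vt$.
By $c4$ and $c12$, the body of $r_3$ is provable but is not supported.
So $d(q)=\vt$ and $\sigma_d(q)=\vf$ for every proof tag $d$.
This violates both chains, for positive and for negative conclusions, and refutes each of (a)--(f).
\end{example}

There is a partial remedy. If the body of $c12$ is changed to $\nf\dfs_z(L)$, our proof also covers
theories in which every fail-expression carries a proof tag rather than $\free$.

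\section{Different Forms of Failure}\label{sec:fail}

Let $\Psi_P(I)$ be the $\le$-least fixedpoint of $T_P(\cdot,I)$.
It is the limit of the finite iterates from the constant interpretation $\vf$.
Since $T_P$ is $\sqsubseteq$-monotone in both arguments, $\Psi_P$ is $\sqsubseteq$-monotone.
The \emph{partial stable} models of $P$ are the fixedpoints of $\Psi_P$, and the $\sqsubseteq$-least
one is the \emph{well-founded} model \cite{Prz90}.
A partial stable model is \emph{stable} if it is two-valued, \emph{regular} \cite{YY94} if its set
of true atoms is maximal, and \emph{L-stable} \cite{ELS97} if its set of undefined atoms is minimal.
We write $\models_S$ for truth in all models of the semantics $S$.

\begin{theorem}\label{thm:sem}
Fix a proof tag $d$. Let $D$ be a defeasible theory without fail-expressions, and let $\alpha$ use
only $\free$ and $d$. Let $S$ be the Kunen, Fitting, partial stable, well-founded or regular semantics.
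The $S$-models of $\cM(\alpha(D))$, restricted to the atoms $\dfs_d(d\,q)$, are up to renaming the
$S$-models of $\cM_d(D)$, restricted to the atoms $\dfs(q)$.
When $d$ is $\delta$ or $\delta^*$, the corresponding $\spt$ atoms may be included.
In particular, the equivalences of Theorem~\ref{thm:main} hold for $\models_S$.
\end{theorem}

By $c3$ and $c11$, one may write $\free\ q$ for $d\,q$ throughout.
The proof repeats the induction for Theorem~\ref{thm:main} in the truth order, and then extends
models by monotone iteration.

Theorem~6 of \cite{GM17} makes the same claim for L-stable models. That case is false.

\begin{example}\label{ex:L}
Let $d=\delta$, and let $\alpha(D)$ have the rules
\[
r_1:\ \Rightarrow q\qquad r_2:\ \delta\,q\leadsto\neg q\qquad
r_3:\ \Rightarrow p\qquad r_4:\ \free\ p,\ \delta\,q\leadsto\neg p
\]
with $r_2>r_1$. Neither meta-program has a cycle of positive dependencies, so the stable models of
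each are its two-valued $\Phi$-fixedpoints.
Literals other than $p$ and $q$ are neither provable nor supported.
In both programs, the conditions for the tag $\delta$ reduce to
\[
\delta(q)=\delta(p)=\neg\sigma_\delta(q),\qquad
\sigma_\delta(q)=\neg\delta(q),\qquad \sigma_\delta(p)=\vt .
\]
So $\cM_\delta(D)$ has two stable models, one for each value of $\delta(q)$.

In $\cM(\alpha(D))$ we also have $\delta^*=\delta$, and $\sigma_e=\sigma_\delta$ for every proof
tag $e$. The only further conditions are, for blocking $e$,
\[
e(q)=\neg\delta(q),\qquad e(p)=\neg\bigl(e(p)\wedge\delta(q)\bigr).
\]
These have a two-valued solution exactly when $\delta(q)=\vf$.
So $\cM(\alpha(D))$ has just one stable model.

When a program has stable models, they are precisely its L-stable models.
Under the L-stable semantics, therefore, $\cM(\alpha(D))$ entails $\neg\dfs_\delta(\delta\,q)$,
whereas $\cM_\delta(D)$ does not entail $\neg\dfs(q)$.
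\end{example}

The step that fails in \cite{GM17} is the deletion of the clauses for other tags.
Nothing in the $\delta$ part depends on those clauses, but they affect which of its models are L-stable.

\section{Related Work}

The formalism and the statements proved here are due to Governatori and Maher \cite{GM17}, building
on the meta-programs of \cite{MG99,ABGM00}. Their sketch is the only earlier proof of
conservativity that we know. It rests on the same resemblance between the programs as our proof.
The difference is that we need no unfolding, no deletion of clauses, and none of the theorems that
justify those operations for the various semantics.
Example~\ref{ex:L} adapts the odd loop with which they showed that the stable semantics must be excluded.

Comparing computations up to a delay is familiar from stuttering equivalence \cite{BCG88}.
Extending a model from a self-contained part of a program is the idea of splitting \cite{LT94},
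developed for fixedpoint semantics in \cite{VGD06}.
General results on auxiliary predicates are given in \cite{WVMDB06}.
We prove directly the small instances of these ideas that we need.
The failure for L-stable models parallels the failure of directionality for semi-stable
argumentation semantics \cite{BG07}.

For unannotated theories, a chain of inclusions was stated in \cite{ABGM00}, and an inclusion
theorem was proved in \cite{BAGM10}. The sketch in \cite{GM17} displays ten containments as part
of its induction hypothesis, and requires their negative counterparts as well.
Our invariant mentions no auxiliary predicate and covers both signs.
The choice of a maximal rule in our proof is taken from that sketch.

\section{Conclusion}

On theories with one proof tag and no fail-expressions, the part of the annotated meta-program for
that tag performs the original computation with a bounded delay.
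This proves conservativity under five semantics.
For theories without fail-expressions, the inclusion theorem amounts to a nesting of intervals.
The examples show that neither the L-stable semantics in the first result, nor arbitrary
fail-expressions in the second, can be admitted.

\appendix

\section{Original Meta-programs}\label{app:meta}

The program $\cM_d(D)$ consists of the $\mt{sup}$ facts, $c1$, $c2$, and those clauses below whose
last column includes $d$. The numbering is again that of \cite{GM17}.
{\footnotesize
\[
\begin{array}{@{}llll@{}}
c21 & \dfs(q)\gets\dfn(q) & & \text{all}\\
c22 & \dfs(q)\gets\nf\dfn(\non q),\ \dfs[r],\\
    & \hspace{8.3em}\nf\ovr(r,q) & r\in R_{sd}[q] & \text{all}\\
c23 & \ovr(r,q)\gets\dfs[s],\ \nf\dft(s,\non q) & s\in R[\non q] & \partial\\
c24 & \dft(s,\non q)\gets\mt{sup}(t,s),\ \dfs[t] & t\in R_{sd}[q] & \partial,\delta\\
c25 & \spt(q)\gets\dfn(q) & & \delta,\delta^*\\
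c26 & \spt(q)\gets\spt[r],\ \nf\btn(r,q) & r\in R_{sd}[q] & \delta,\delta^*\\
c27 & \btn(r,q)\gets\dfs[s],\ \mt{sup}(s,r) & s\in R[\non q] & \delta,\delta^*\\
c28 & \ovr(r,q)\gets\spt[s],\ \nf\dft(s,\non q) & s\in R[\non q] & \delta\\
c29 & \ovr(r,q)\gets\dfs[s],\ \nf\mt{sup}(r,s) & s\in R[\non q] & \partial^*\\
c30 & \ovr(r,q)\gets\spt[s],\ \nf\mt{sup}(r,s) & s\in R[\non q] & \delta^*
\end{array}
\]
}

\section{Proofs of results}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $P=\cM(\alpha(D))$ and $Q=\cM_d(D)$.
Let $U$ consist of the $\dfn$ and $\mt{sup}$ atoms, and the atoms with subscript $d$ that mention
neither $\fail$ nor another proof tag. If $d$ is blocking, leave out the $\spt_d$ and $\btn_d$ atoms.
By the hypotheses on $D$ and $\alpha$, a clause with its head in $U$ has all its atoms in $U$.

Define a map $h$ from $U$ onto the atoms of $Q$ by erasing subscripts and annotations, except that
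\[
h\bigl(\dft_d(r,s,q)\bigr)=
\begin{cases}
\dft(s,q) & \text{under team defeat,}\\
\mt{sup}(r,s) & \text{under individual defeat.}
\end{cases}
\]
Call an atom of $U$ an \emph{alias} if it heads an instance of $c3$, $c10$ or $c11$.
Two facts can be read from the programs.
\begin{itemize}
\item[(A)] An alias $a$ heads exactly one clause, $a\gets b$, where $b$ is not an alias and $h(b)=h(a)$.
\item[(B)] For any other $a\in U$, the map $h$ takes the clauses for $a$ onto the clauses for $h(a)$.
Indeed, it fixes $c1$, $c2$ and the $\mt{sup}$ facts, and acts on the rest as follows:
\[
\begin{array}{c|cccccccc}
P & c5 & c6 & c7 & c8 & c9 & c13 & c14 & c15\\ \hline
Q & c21 & c22 & c23\text{ or }c29 & c28\text{ or }c30 & c24 & c25 & c26 & c27
\end{array}
\]
\end{itemize}

Let $I_n=\Phi_P{\uparrow}n$ and $K_n=\Phi_Q{\uparrow}n$. We claim that
\begin{equation}\label{eq:delay}
I_n(a)\ \sqsubseteq\ K_n(h(a))\ \sqsubseteq\ I_{2n}(a)\qquad\text{for all }a\in U.
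\end{equation}
For $n=0$ the three values are equal. Assume the claim for $n$.
If $a$ is not an alias, (B) and monotonicity give
\[
I_{n+1}(a)\sqsubseteq K_{n+1}(h(a))\sqsubseteq I_{2n+1}(a)\sqsubseteq I_{2n+2}(a).
\]
If $a$ is an alias with clause $a\gets b$, apply that line to $b$:
\[
I_{n+1}(a)=I_n(b)\sqsubseteq I_{n+1}(b)\sqsubseteq K_{n+1}(h(b))\sqsubseteq I_{2n+1}(b)=I_{2n+2}(a).
\]
Since $h(b)=h(a)$, this proves \eqref{eq:delay}.
Hence $a\in U$ becomes true, or false, at a finite stage exactly when $h(a)$ does.
Take $a=\dfs_d(d\,q)$ and, for propagating $d$, also $a=\spt_d(d\,q)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:incl}}]
Fix the values $\Delta(q)$ of the Kunen model, and regard the $d(q)$ and $\sigma_d(q)$ as unknowns.
Extend them to annotated literals, for each proof tag $c$, by
\[
d(\free\ q)=d(q),\quad \sigma_d(\free\ q)=\sigma_d(q),\quad
d(c\,q)=c(q),\quad \sigma_d(c\,q)=\sigma_c(q).
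\]
Let $d[r]$ and $\sigma_d[r]$ be the conjunctions of these values over the body of $r$.
Let $A_d$ be $d$ for blocking tags and $\sigma_d$ for propagating tags.
For $r\in R_{sd}[q]$, let $\Team_d(r)$ be $R_{sd}[q]$ under team defeat and $\{r\}$ under individual
defeat. By $c3$--$c15$, the Kunen model satisfies
\begin{align}
d(q)&=\Delta(q)\vee\Bigl(\neg\Delta(\non q)\wedge
 \bigvee_{r\in R_{sd}[q]}\Bigl(d[r]\wedge\bigwedge_{s\in R[\non q]}
 \bigl(\neg A_d[s]\vee\bigvee_{\substack{t\in \Team_d(r)\\ t>s}}d[t]\bigr)\Bigr)\Bigr),
 \label{eq:d}\\
\sigma_d(q)&=\Delta(q)\vee\bigvee_{r\in R_{sd}[q]}\Bigl(\sigma_d[r]\wedge
 \bigwedge_{\substack{s\in R[\non q]\\ s>r}}\neg d[s]\Bigr).
 \label{eq:s}
\end{align}
(For individual defeat and $r>s$, clause $c10$ gives $\vt$ where the innermost disjunction gives
$d[r]$. The outer conjunct $d[r]$ makes these interchangeable.)

Conversely, any solution extends to a fixedpoint of $\Phi_{\cM(D)}$.
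Give $\dfs_z(d\,q)$ and $\spt_z(d\,q)$ the values $d(q)$ and $\sigma_d(q)$, and then evaluate the
clauses for $\free$, $\fail$, $\dft$, $\btn$ and $\ovr$, in that order.
So the Kunen model gives the $\sqsubseteq$-least solution.
That solution is the limit of iterating the right-hand sides from the constant $\vu$.

Let $\preceq$ be the partial order generated by $\delta^*\prec\delta\prec\partial$ and
$\delta^*\prec\partial^*$. Since $\Delta\le\delta^*$ is immediate from \eqref{eq:d}, it suffices to
show that every iterate satisfies
\begin{equation}\label{eq:nest}
d(q)\le e(q)\le\sigma_e(q)\le\sigma_d(q)\qquad\text{for all $q$ and all }d\preceq e.
\end{equation}
The constant $\vu$ does. Suppose the current iterate does.
Then \eqref{eq:nest} also holds for annotated literals: for $\free\ q$ nothing changes, and for
$c\,q$ it reduces to $c(q)\le\sigma_c(q)$. Thus
\begin{equation}\label{eq:body}
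d[r]\le e[r]\le\sigma_e[r]\le\sigma_d[r]\qquad\text{for all rules $r$ and all }d\preceq e.
\end{equation}
We deduce the three inequalities for the next iterate.

\emph{$d(q)\le e(q)$.} We may assume $d\prec e$.
Then $d$ is propagating, so $A_e[s]\le\sigma_e[s]\le\sigma_d[s]=A_d[s]$.
Also $\Team_d(r)\subseteq\Team_e(r)$.
Compare the right-hand sides of \eqref{eq:d} term by term.

\emph{$e(q)\le\sigma_e(q)$.}
Suppose a term of $\bigvee_r$ in \eqref{eq:d}, for the tag $e$, has value $v>\vf$.
The set of $r\in R_{sd}[q]$ with $e[r]\ge v$ is then finite and nonempty.
By acyclicity, it has a member $r$ that is maximal for the transitive closure of $>$.
Let $s\in R[\non q]$ with $s>r$.
By maximality, no $t\in R_{sd}[q]$ with $t>s$ has $e[t]\ge v$.
The conjunct for $s$ in the original term therefore forces $\neg A_e[s]\ge v$.
Since $e[s]\le A_e[s]$, we get $\neg e[s]\ge v$.
Also $\sigma_e[r]\ge e[r]\ge v$, so the term for $r$ in \eqref{eq:s} is at least $v$.

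\emph{$\sigma_e(q)\le\sigma_d(q)$.}
Compare the right-hand sides of \eqref{eq:s}, using $\sigma_e[r]\le\sigma_d[r]$ and
$\neg e[s]\le\neg d[s]$.
\end{proof}

With $c12$ amended as in Section~\ref{sec:prop}, a premise $\fail\ c\,q$ with a proof tag $c$
contributes the same value $\neg c(q)$ to all four terms of \eqref{eq:body}.
The proof then goes through unchanged.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sem}}]
The Kunen and Fitting cases follow from Theorem~\ref{thm:main}.
Keep $P$, $Q$, $U$ and $h$ from its proof.
For any interpretations $I$ of $P$ and $K$ of $Q$,
\begin{equation}\label{eq:psi}
I=K\circ h\text{ on }U\quad\Longrightarrow\quad\Psi_P(I)=\Psi_Q(K)\circ h\text{ on }U.
\end{equation}
Indeed, corresponding negative literals have the same fixed values in $T_P(\cdot,I)$ and
$T_Q(\cdot,K)$. The induction for \eqref{eq:delay} therefore applies word for word to the iterates
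of these operators from $\vf$, with $\le$ in place of $\sqsubseteq$. Taking limits gives \eqref{eq:psi}.

\emph{Projection.}
A partial stable model $I$ of $P$ is a fixedpoint of $\Phi_P$.
So it gives each alias the value of its body.
Distinct non-aliases with the same image under $h$ are $\dft_d$ atoms that differ only in the unused
argument $r$ of $c9$, so they too have equal values.
Hence $I=\pi(I)\circ h$ on $U$ for a unique interpretation $\pi(I)$ of $Q$.
By \eqref{eq:psi}, $\pi(I)$ is partial stable. The map $\pi$ is $\sqsubseteq$-monotone.

\emph{Lifting.}
Let $K$ be a partial stable model of $Q$.
Let $I$ be either the constant $\vu$, or a partial stable model of $P$ with $\pi(I)\sqsubseteq K$.
Define $J$ to be $K\circ h$ on $U$ and $I$ elsewhere, so that $I\sqsubseteq J$.
On $U$ we have $\Psi_P(J)=J$ by \eqref{eq:psi}.
Elsewhere, $J=I\sqsubseteq\Psi_P(I)\sqsubseteq\Psi_P(J)$.
So transfinite iteration of $\Psi_P$ from $J$ increases to a fixedpoint $I'$, and by \eqref{eq:psi}
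it never changes the values on $U$. Thus $I\sqsubseteq I'$ and $\pi(I')=K$.

Taking $I=\vu$ shows that $\pi$ is onto, which is the partial stable case.
A monotone surjection preserves least elements, which is the well-founded case.

Finally, the set of atoms false in $\Psi(I)$ depends only on the set of atoms true in $I$, and grows
with it. So the regular models are the $\sqsubseteq$-maximal partial stable models.
If $I$ is maximal, lifting shows that $\pi(I)$ is maximal.
Conversely, let $K=\pi(I)$ be maximal.
Any chain of fixedpoints of $\Psi_P$ lies below a fixedpoint, reached by iterating from its supremum.
By Zorn's lemma there is thus a maximal $I'\sqsupseteq I$.
Then $\pi(I')\sqsupseteq K$, and so $\pi(I')=K$.
\end{proof}

\end{document}
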